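# CLASSIFICATION WITH ADMIXTURE: WHEN DOES SYMMETRY ABOUT AN UNKNOWN CENTRE HELP?

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** An unlabelled sample of size $n$ is drawn from a mixture of a known density and an unknown density that is symmetric about an unknown centre. We find the exact local asymptotic minimax excess error, averaged over $k$ given, well separated objects near a boundary point of the Bayesian classifier. The unknown density ranges over a Hölder neighbourhood of a regular model, of order $\beta\in(0,1)$, $\beta\ne1/2$. For $\beta>1/2$, ignorance of the centre costs nothing. For $\beta<1/2$, there are two thresholds of order $\log n$. If $k$ is below the first, which we compute, the unsymmetrized kernel classifier is asymptotically minimax. If $k$ is above the second, one can do as well as with a known centre. Between them the risk is given by a variational formula.

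## 1. SETTING OF THE PROBLEM

An object belongs either to the main population (class 1) or to an admixture (class 0), and only its numerical characteristic is observed. The learning sample $\xi_1,\dots,\xi_n$ is unlabelled and has the density
$$\psi(x)=w(x-a)+(1-p)f_0(x),\qquad w=pf .$$
The density $f_0$ is known. The concentration $p$, the centre $a$ and the even density $f$ are unknown. This model comes from [2].

Put $H(x)=w(x-a)-(1-p)f_0(x)$. The Bayesian classifier is $I\{H(x)>0\}$. If an object with characteristic $x$ is assigned to class 1 with probability $g$, its conditional error probability exceeds the Bayesian one by
$$\frac{\ell(H(x),g)}{\psi(x)},\qquad \ell(y,g)=y_+-yg. \tag{1}$$

Sugakova [11] studied the integral of (1) against $\psi$ for two kernel classifiers and twice differentiable densities. The first uses the observations near $x$. The second also uses those near the mirror point $2\hat a-x$. In that setting the error of $\hat a$ is much smaller than the bandwidth, so the mirror point is effectively known. Symmetrized kernel estimators of smooth densities were studied in [6, 8]. Lo [7] showed that the shape of a symmetric distribution function can be estimated as well without the centre as with it.

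If $f$ has Hölder smoothness $\beta<1/2$, the bandwidth $n^{-1/(2\beta+1)}$ is smaller than $n^{-1/2}$. The mirror image of the window around $x$ is then one of polynomially many windows. *Can any classifier still profit from it?* We show that the answer depends on how many objects are classified together.

The closest phenomenon known to us is the logarithmic threshold in template matching and multi-reference alignment [9], which concerns a signal with a given prior distribution. Here the signal is chosen by an adversary, who may plant decoys. The main difficulty is to show that only periodic decoys are useful.

Fix a reference model $(a_*,p_*,f_*)$ with $0<p_*<1$, and denote its functions by $w_*,\psi_*,H_*$. We assume the following.

(i) The densities $f_0$ and $f_*$ are Lipschitz, and $f_*$ has finite Fisher information.

(ii) The functions $f_*'(x)$ and $f_0(a_*+x)-f_0(a_*-x)$ are linearly independent.

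(iii) A point $t\ne a_*$ satisfies $H_*(t)=0$ and $f_0(t)>0$.

Condition (ii) means that the estimating equations of [10] are nondegenerate for some pair of odd functions.

Fix $0<\beta<1$ and $Q>0$, and put
$$h=(Q^2n)^{-1/(2\beta+1)},\qquad \varepsilon=Qh^\beta,\qquad\text{so that }nh\varepsilon^2=1 .$$
Let $\rho_n\to0$ and $\rho_n/\varepsilon\to\infty$. The class $\Theta_n$ consists of the pairs $(a,w)$, with $w\ge0$ even and $p=\int w$, such that $|a-a_*|$, $\|w-w_*\|_1$ and $\|w-w_*\|_\infty$ are at most $\rho_n$ and
$$|(w-w_*)(x)-(w-w_*)(y)|\le Q|x-y|^\beta\quad\text{for all }x,y .$$

We classify $k=k_n\ge1$ objects with given characteristics $x_1,\dots,x_k$, which may depend on $n$. They lie in the doubtful zone around $t$ and are well separated:

(iv) $\max_i|x_i-t|=o(\varepsilon)$ and $\min_{i\ne j}|x_i-x_j|\ge\varepsilon n^{-o(1)}$.

In particular $k=n^{o(1)}$. The minimax risk is
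$$R_n=\inf_{g_1,\dots,g_k}\ \sup_{\Theta_n}\ \frac1k\sum_{i=1}^k\frac{\mathbf E\,\ell(H(x_i),g_i)}{\psi(x_i)},$$
where the $g_i$ are arbitrary functions of the sample with values in $[0,1]$. They may depend on the class $\Theta_n$. We write $R_n^\circ$ for the same risk when the true $a$ is also given to the classifier.

**Lemma 1.1.** *Under (i) and (ii), there are estimators, built from any fixed positive fraction of the sample, such that*
$$\sup_{\Theta_n}\mathbf P\{|\hat a-a|+|\hat p-p|>n^{-1/2}\log n\}=O(1/n).$$

## 2. CONSTRUCTION OF THE CLASSIFIERS

For a bounded function $\varphi$ with compact support, put
$$X(x;\varphi)=\frac1{nh\varepsilon}\sum_\xi\varphi\Big(\frac{\xi-x}h\Big)-\frac{2(1-\hat p)f_0(x)}\varepsilon\int\varphi,$$
$$Y(x,c;\varphi)=\frac1{nh\varepsilon}\sum_\xi\varphi\Big(\frac{2c-x-\xi}h\Big)-\frac{(1-\hat p)(f_0(x)+f_0(2c-x))}\varepsilon\int\varphi,$$
where the sums run over the sample. The first statistic estimates a local average of $H/\varepsilon$ near $x$. The second does the same from the mirror window, provided that $c=a$. The noise levels of the two statistics and of their best combination are given by
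$$\sigma_1^2=\psi_*(t),\qquad\sigma_2^2=\psi_*(2a_*-t),\qquad\sigma_0^{-2}=\sigma_1^{-2}+\sigma_2^{-2}.$$
By (iii), $\sigma_2^2\ge\sigma_1^2/2>0$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\alpha=2\beta/(2\beta+1)$, and let $\lambda>0$ be the unique root of $\lambda\phi(\lambda)=\alpha\Phi(-\lambda)$. For $\nu=0,1$, define
$$\theta_\nu=\Big(\frac{(\beta+1)(2\beta+1)\lambda^2\sigma_\nu^2}{4\beta^2}\Big)^{\alpha/2},\qquad K_\nu(z)=(\theta_\nu-|z|^\beta)_+,\qquad r_\nu=\theta_\nu\Phi(-\lambda).$$
Then $\|K_\nu\|_2=\lambda\sigma_\nu$ and $r_0<r_1$. The two kernel classifiers are
$$\hat g(x)=I\{X(x;K_1)>0\},\qquad \tilde g_c(x)=I\{\sigma_1^{-2}X(x;K_0)+\sigma_2^{-2}Y(x,c;K_0)>0\}.$$
The rule $\hat g$ is the unsymmetrized classifier of [11], with our kernel, bandwidth and $\hat p$. It uses the symmetry only through $\hat p$. The rule $\tilde g_c$ is a weighted version of the symmetrized classifier of [11].

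A third classifier is needed when $\beta<1/2$. It visits the objects in turn and maintains weights on the candidate centres. At each object it balances its expected loss against the expected growth of the weight of the true centre. Candidates that become heavy are tried in $\tilde g_c$ at the end. The precise definition is given in the proof of Theorem 3.3.

## 3. MAIN RESULTS

Let $\mathcal U$ be the class of functions on $\mathbf R$ such that $|u(z)-u(z')|\le|z-z'|^\beta$. By a *prior* we mean a probability measure $\Pi$ carried by finitely many compactly supported members of $\mathcal U$.

Let $u\sim\Pi$, and let $X$ and $Y$ be observations of $u$ in independent Gaussian white noises of levels $\sigma_1$ and $\sigma_2$. Write $P_v$ for the law of $Y$ when the signal is a fixed function $v$. Put
$$B(\Pi)=\inf_g\mathbf E\,\ell(u(0),g(X)),\qquad D(\Pi)=\min_{v\in L^2}\mathrm{KL}(P_{XY}\,\|\,P_X\otimes P_v).$$
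The minimum is attained at $v=\mathbf Eu$; any other $v$ adds $\|v-\mathbf Eu\|_2^2/(2\sigma_2^2)$.

Thus $B$ is the regret of a statistician who cannot find the mirror window, and $D$ is the evidence that the prior leaks about its position. Define
$$F(b)=\sup\Big\{\sum_j\omega_jB(\Pi_j):\ \sum_j\omega_jD(\Pi_j)\le b\Big\},\qquad 0\le b\le\infty,$$
where the supremum is over finite convex combinations. Finally, let $Z$ be standard normal and put
$$J(x)=\mathbf E\log\cosh(x+\sqrt x\,Z)-\frac x2,\qquad b_1=J\Big(\lambda^2\frac{\sigma_1^2}{\sigma_0^2}\Big)-J(\lambda^2).$$

**Theorem 3.1.** *Let (i)–(iv) hold and $0<\beta<1$. Then $\sigma_1^2R_n^\circ/\varepsilon\to r_0$. If $\beta>1/2$, then also $\sigma_1^2R_n/\varepsilon\to r_0$.*

**Theorem 3.2.** *The function $F$ is concave and continuous, and $F(0)=0$. It is strictly increasing on $[0,b_1]$ and equals $r_1$ on $[b_1,\infty]$. In particular, $F(b_0)=r_0$ for a unique $b_0\in(0,b_1)$.*

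**Theorem 3.3.** *Let (i)–(iv) hold, $0<\beta<1/2$, and*
$$\frac{1-2\beta}{2+4\beta}\cdot\frac{\log n}{k_n}\to b\in[0,\infty].$$
*Then*
$$\frac{\sigma_1^2R_n}{\varepsilon}\to\max\{r_0,F(b)\}.$$
*If $b\ge b_1$, the limit is attained by the unsymmetrized classifier $\hat g$.*

Put $\kappa_\nu=(1-2\beta)/((2+4\beta)b_\nu)$, and let $k/\log n\to\kappa$. For $\beta<1/2$ there are three regimes.

- If $\kappa\le\kappa_1$, the limit is $r_1$. The mirror observations are worthless.
- If $\kappa_1<\kappa<\kappa_0$, the limit decreases strictly from $r_1$ to $r_0$.
- If $\kappa\ge\kappa_0$, the limit is $r_0$. The mirror observations are as valuable as with a known centre: they multiply the effective sample size by $1+\sigma_1^2/\sigma_2^2$.

Hence, for $\kappa>\kappa_1$, the minimax risk for the group of objects is strictly smaller than the minimax risk for each of its members.

These results concern the conditional error (1) at given objects, not its integral against $\psi$. We do not treat $\beta=1/2$, and we have no closed form for $b_0$.

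## 4. PROOFS OF THE RESULTS

Constants $C$ do not depend on $n$. All $o(1)$ terms are uniform over $\Theta_n$ and over the objects.

*Proof of Lemma 1.1.* By (ii), there are smooth odd functions $\varphi_1,\varphi_2$ with compact support for which the matrix with rows
$$\Big(p_*\int\varphi_lf_*',\ \int\varphi_l(x-a_*)f_0(x)\,dx\Big),\qquad l=1,2,$$
is nonsingular. As in [10], consider
$$\Psi_l(c,q)=\int\varphi_l(x-c)\{\psi(x)-(1-q)f_0(x)\}\,dx .$$
We have $\Psi(a,p)=0$. On the square $|c-a_*|\le\rho_n$, $|q-p_*|\le\rho_n$, the Jacobian of $\Psi$ converges uniformly to the above matrix. Hence $|c-a|+|q-p|\le C|\Psi(c,q)|$ there.

Let $(\hat a,\hat p)$ minimize the norm of the empirical version of $\Psi$ over a grid of mesh $1/n$ in the square. By Hoeffding's inequality, with probability $1-O(1/n)$ the empirical version is within $C\sqrt{\log n/n}$ of $\Psi$ on the whole grid. □

The next lemma is an instance of the hardest-subproblem argument of Donoho [4], developed for the regret $\ell$ by Yata [12]. We include the short proof.

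**Lemma 4.1.** *Let $\nu\in\{0,1\}$, and let $u\in\mathcal U$ be observed in white noise of level $\sigma_\nu$. Decide by the sign of the integral of $K_\nu$ against the observation. The regret of this rule is at most $r_\nu$, and it approaches $r_\nu$ only if $(u(0),\langle u,K_\nu\rangle)$ approaches $\pm(\theta_\nu,\|K_\nu\|_2^2)$. The uniform prior on $\pm K_\nu$ has Bayesian regret $r_\nu$.*

*Proof.* Drop the index, and suppose that $y=u(0)\ge0$. Since $\theta\int K=\|K\|_2^2/\alpha$,
$$\langle u,K\rangle\ge\int(y-|z|^\beta)K=\|K\|_2^2\Big(1+\frac{y/\theta-1}\alpha\Big).$$
The regret is therefore at most $y\,\Phi\big(-\lambda-\lambda(y/\theta-1)/\alpha\big)$. This function of $y$ is strictly log-concave. By the choice of $\lambda$, its maximum is at $y=\theta$ and equals $r$. This gives the first two assertions. The last one holds because the rule is the likelihood ratio test between $K$ and $-K$. □

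Given a partition of $[-M,M]$ into $d$ cells of length $\Delta$, let $\bar u\in\mathbf R^d$ be the vector of the integrals of $\Delta^{-1/2}u$ over the cells.

**Lemma 4.2.** *Let $\tau,A>0$, $0<\delta<1$ and $\Lambda=\sup_\Pi\{B(\Pi)-\tau D(\Pi)\}$. There are a partition and a finite family of pairs of measurable functions $g:\mathbf R^d\to[0,1]$ and $e:\mathbf R^{2d}\to(0,\infty)$, with $\log e$ bounded, that have the following properties.*

*(a) For every pair and every $u\in\mathcal U$ with $|u(0)|\le A$,*
$$\mathbf E\{\ell(u(0),g(X))-\tau\log e(X,Y)\}\le\Lambda+\delta,$$
*where $X\sim\mathcal N(\bar u,\sigma_1^2I_d)$ and $Y\sim\mathcal N(\bar u,\sigma_2^2I_d)$ are independent.*

*(b) For every $v\in\mathbf R^d$, some pair $(g_v,e_v)$ satisfies $\sup_x\mathbf E\,e_v(x,Y)\le1+\delta$ when $Y\sim\mathcal N(v,\sigma_2^2I_d)$.*

*Proof.* We first compare the finite-dimensional model with the white noise model. Put $\eta=\delta/(2A+2)$ and
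$$\chi(z)=\Big(1-\eta-\frac{\eta\beta}{A+2}\log(1+|z|)\Big)_+ .$$
Choose $M$ so that $\chi=0$ outside $[-M+1,M-1]$, and $\Delta$ so that $(2\Delta)^\beta\le\eta$. For $y\in\mathbf R^d$, let $\mathcal Ty$ be the product of $\chi$ and the piecewise linear interpolant of the coordinates of $\Delta^{-1/2}y$, placed at the cell midpoints. Jensen's inequality gives $\|\mathcal Ty\|_2\le|y|$.

Let $u\in\mathcal U$ and $|u(0)|\le A$. The interpolant $\tilde u$ of its cell averages is within $\eta$ of $u$. It also belongs to $\mathcal U$: interpolation is averaging over a random rounding, and $z^\beta$ is concave. For $|z|\le|z'|$ we have
$$|\tilde u(z)|\le(A+2)(1+|z|)^\beta,\qquad|\chi(z)-\chi(z')|\le\frac\eta{A+2}\Big(\frac{|z-z'|}{1+|z|}\Big)^\beta,$$
where we used $\log(1+y)\le y^\beta/\beta$. Since $\chi\le1-\eta$, it follows that $\mathcal T\bar u\in\mathcal U$. Also $|\mathcal T\bar u(0)-u(0)|\le\delta/2$.

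Fix $v\in\mathbf R^d$. For a law $\Pi$ of $(u(0),\bar u)$, let $\bar B$ be the Bayesian regret based on $X$, and let $\bar D=\mathrm{KL}(P_{XY}\|P_X\otimes\mathcal N(v,\sigma_2^2I_d))$.

Because $\mathcal T$ is a contraction, a white noise observation of $\mathcal Ty$ can be simulated from a normal vector with mean $y$: apply $\mathcal T$ and add independent Gaussian noise. For finitely supported $\Pi$, data processing therefore gives $\bar B\le B(\mathcal T\Pi)+\delta/2$ and $\bar D\ge D(\mathcal T\Pi)$. Hence
$$\bar B-\tau\bar D\le\Lambda+\delta/2 . \tag{2}$$
The admissible points $(u(0),\bar u)$ form a compact set. By dominated convergence, $\bar B$ and $\bar D$ are weakly continuous in $\Pi$. So (2) holds for all laws on this set.

Consider the convex set of pairs $(g,e)$ with $\log e$ bounded and $\sup_x\mathbf Ee(x,Y)\le1$ for $Y\sim\mathcal N(v,\sigma_2^2I_d)$. Integrate the left side of (a) against $\Pi$. The infimum of this integral over the pairs is at most $\bar B-\tau\bar D$. Indeed, take the Bayesian rule and $e=\eta'+(1-\eta')\min(L,1/\eta')$, where $L$ is the density ratio in $\bar D$, and let $\eta'\to0$.

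The integral is convex in the pair, and is affine and continuous in $\Pi$, which ranges over a compact convex set. Under these conditions the minimax theorem [5] allows us to interchange the infimum and the maximum. We obtain a pair satisfying (a). As $e$ is bounded, this pair satisfies (b) in a neighbourhood of $v$.

Finally, note that $\Lambda\ge0$. The pair $g=0$, $e=\frac12+CI\{|y|\le1\}$ satisfies (a) if $C$ is large, and it satisfies (b) for all large $|v|$. Compactness gives a finite family. □

**Poisson samples.** Except on events of exponentially small probability, a sample of size $n$ contains a Poisson sample of mean $(1-\eta)n$ and is contained in one of mean $(1+\eta)n$. Multiplying $n$ by a constant preserves our assumptions and multiplies $\varepsilon$ by a power of that constant.

So we may prove the lower bounds for a Poisson sample of mean $n$. For the upper bounds we may also use five independent *auxiliary* Poisson samples of mean $\eta n$, with $\eta>0$ arbitrary but fixed. Statistics of these samples are normalized by $\eta n$.

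In the upper bounds, the first auxiliary sample gives $(\hat a,\hat p)$. We condition on it and assume the accuracy stated in Lemma 1.1. The exceptional event is negligible because (1) is at most 1. Define
$$u_i(z)=\varepsilon^{-1}\{H(x_i)+(w-w_*)(x_i+hz-a)-(w-w_*)(x_i-a)\}.$$
Then $u_i\in\mathcal U$, and (1) at $x_i$ equals $(1+o(1))\,\varepsilon\sigma_1^{-2}\ell(u_i(0),g)$. By (i) and the symmetry of $w$, if $h|j|+|c-a|=o(\varepsilon)$, then
$$\begin{aligned}\mathbf EX(x_i+hj;\varphi)&=\langle u_i(\cdot+j),\varphi\rangle+o(1),\\ \mathbf EY(x_i,c;\varphi)&=\langle u_i(\cdot+2(a-c)/h),\varphi\rangle+o(1).\end{aligned} \tag{3}$$
The variances are $\sigma_1^2\|\varphi\|_2^2+o(1)$ and $\sigma_2^2\|\varphi\|_2^2+o(1)$.

All windows used for object $i$ lie within $O(h+n^{-1/2}\log n)$ of $x_i$ or of $2a-x_i$. By (iii) and (iv), direct and mirror data are independent, and so are the data of different objects.

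**Lemma 4.3.** *We have $\mathbf E\ell(u_i(0),\hat g(x_i))\le r_1+o(1)$. If $c$ is nonrandom and $c-a=o(h)$, then $\mathbf E\ell(u_i(0),\tilde g_c(x_i))\le r_0+o(1)$. Both losses have bounded second moments.*

*Proof.* For $|u_i(0)|\le A$, use (3), the central limit theorem and Lemma 4.1. For $|u_i(0)|>A$ with $A$ large, Chebyshev's inequality bounds the probability of a wrong sign by $C/u_i(0)^2$. Let $A\to\infty$. □

The same proof applies to $\hat g$ built from the original sample, with $\hat p$ computed from that sample. Indeed, replacing $\hat p$ by $p$ changes the statistic by $o(1)$ outside an event of probability $O(1/n)$.

Now let $\beta<1/2$ and fix a partition as in Lemma 4.2. Put
$$\gamma=1/\log n,\qquad S=3n^{-1/2}h^{-1}\log n,\qquad G=\gamma\mathbf Z\cap[-S,S].$$
A point $j\in G$ stands for the candidate centre $c_j=\hat a-hj/2$. Let $s\in G$ be a point nearest to $2(\hat a-a)/h$, so that $|c_s-a|\le\gamma h$.

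Fix an object $i$. For $j\in\gamma\mathbf Z$, $|j|\le3S$, let $X(j)$ and $Y(j)$ be the vectors of the statistics $X(x_i+hj;\varphi)$ and $Y(x_i,c_j;\varphi)$, where $\varphi$ runs over the cell indicators multiplied by $\Delta^{-1/2}$. We add an independent uniform variable on $[-\frac12,\frac12]$ to every count.

By (3) and the local limit theorem for Poisson laws, these vectors are within $o(1)$ in total variation of $\mathcal N(V(j),\sigma_1^2I_d)$ and $\mathcal N(W(j),\sigma_2^2I_d)$, where
$$V(j)=\overline{u_i(\cdot+j)},\qquad W(j)=V(j-s).$$
Put $\mathsf d(x,y)=\min(1,|x-y|)$.

The following lemma disposes of decoys: the candidates that pass a consistency test have almost the same mean in their mirror windows. Its commutativity step recalls the linearity test of [1].

**Lemma 4.4.** *Let $\pi$ be a measure on $G$ with mass at most 1 and atoms at most $\gamma^2$. From $\pi$ and the data of object $i$ in two auxiliary samples, one can construct $\mathcal A\subset G$ and $\hat v\in\mathbf R^d$ such that, uniformly in $\pi$,*
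$$\mathbf P\{s\notin\mathcal A\}\to0,\qquad\mathbf E\sum_{j\in\mathcal A}\pi(j)\,\mathsf d(W(j),\hat v)\to0 .$$

*Proof.* If $\zeta$ is a spherical normal vector with mean $\mu$ and known variance, then $\mathbf Ee^{-|\zeta|^2}=C_0e^{-C_1|\mu|^2}$ with known constants. So, computed from the first of the two samples, $1-C_0^{-1}e^{-|X(j)-Y(j')|^2}$ estimates $\varrho(V(j),W(j'))$ with bias $o(1)$. Here $\varrho(x,y)=1-e^{-C_1|x-y|^2}$, which is comparable with $\mathsf d^2(x,y)$.

For $l\in G$, put
$$\Omega(l)=\sum_j\pi(j)\varrho(V(j-l),W(j))+\sum_{j,j'}\pi(j)\pi(j')\varrho(V(j-j'),W(j-j'+l)).$$
Then $\Omega(s)=0$. Let $\hat\Omega(l)$ be obtained by substituting the above estimates.

Both sums have the form $\sum_j\pi_0(j)\varrho(V(j),W(j+l))$, where $\pi_0$ has mass at most 1 and atoms at most $\gamma^2$. The estimates are bounded, and are independent when their indices differ by more than $2M$. Hence $\hat\Omega(l)$ has variance $O(\gamma)$. Thus $\mathbf E|\hat\Omega(l)-\Omega(l)|\le\omega_n^2$ for a nonrandom sequence $\omega_n\to0$.

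Put $\mathcal A=\{l:\hat\Omega(l)\le\omega_n\}$, and let $\pi'$ be the restriction of $\pi$ to $\mathcal A$. Then
$$\mathbf P\{s\notin\mathcal A\}\le\omega_n,\qquad\mathbf E\sum_l\pi'(l)\Omega(l)\le\omega_n+\omega_n^2 .$$

For $j_1,j_2,j_3\in\mathcal A$, consider the chain
$$W(j_1),\quad V(j_1-j_2),\quad W(j_1-j_2+j_3),\quad V(j_3-j_2),\quad W(j_3).$$
Its first and last links occur in the first sum of $\Omega(j_2)$. Its middle links occur in the second sums of $\Omega(j_3)$ and $\Omega(j_1)$. Apply the triangle inequality and sum with the weights $\pi'(j_1)\pi'(j_2)\pi'(j_3)$. With $\Sigma(v)=\sum_j\pi'(j)\mathsf d^2(W(j),v)$, we get
$$\pi'(G)^2\inf_v\Sigma(v)\le C\sum_l\pi'(l)\Omega(l).$$
Since $\Sigma\le\pi'(G)$, it follows that $\mathbf E(\inf\Sigma)^3\to0$.

From the second sample form
$$\hat\Sigma(v)=\sum_j\pi'(j)\big(1-C_2^{-1}e^{-|Y(j)-v|^2}\big),$$
where $C_2$ is the constant $C_0$ corresponding to the variance of $Y(j)$. Given $\mathcal A$, its mean is comparable with $\Sigma(v)$, up to an $o(1)$ uniform in $v$.

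Write $e^{-|y-v|^2}$ as a Gaussian average of $e^{\mathrm i\langle z,y-v\rangle}$ over $z$. The variance bound above, applied for each $z$, shows that the supremum over $v$ of the deviation of $\hat\Sigma(v)$ from its conditional mean has expectation $O(\sqrt\gamma)$. If $\hat v$ minimizes $\hat\Sigma$ to within $\gamma$, then $\mathbf E\Sigma(\hat v)\to0$. The Cauchy–Schwarz inequality completes the proof. □

**Lemma 4.5.** *(a) For $0<\beta<1$, we have $\sigma_1^2R_n^\circ/\varepsilon\ge r_0-o(1)$.*

*(b) Let $\beta<1/2$, $k=O(\log n)$ and $m=\lfloor(\sqrt n\,h\log n)^{-1}\rfloor$. Let $\Pi_1,\dots,\Pi_k$ belong to a fixed finite set of priors, with $\sum_iD(\Pi_i)\le(1-2\delta)\log m$ for a fixed $\delta>0$. Then*
$$\frac{\sigma_1^2R_n}\varepsilon\ge\frac1k\sum_iB(\Pi_i)-o(1).$$

*Proof.* We begin with (b). Draw independent $u_i\sim\Pi_i$, and put $v_i=\mathbf Eu_i$. Choose $T$ so that all functions involved vanish outside $[-T/4,T/4]$ and are bounded in absolute value by $\frac12(T/2)^\beta$. A sum of their translates by distinct multiples of $T$, with coefficients in $[0,1]$, then belongs to $\mathcal U$.

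Let $N=km^2\lceil\log n\rceil$, and let $q=\bar q+\tilde q$, where
$$\bar q(x)=\varepsilon\sum_i\sum_{l\in\mathbf Z}\Big(1-\frac{|l|}N\Big)_+v_i\Big(\frac{x-x_i}h-lT\Big),\qquad\tilde q(x)=\varepsilon\sum_i(u_i-v_i)\Big(\frac{x-x_i}h\Big).$$
The periodic part $\bar q$ hides the means $v_i$. Since $Nh=O(k\varepsilon^2)$, the terms with different $i$ are far apart by (iv).

Independently draw $j_0$ uniformly from $\{1,\dots,m\}$, and put
$$a=a_*+j_0hT/2,\qquad w(y)=w_*(y)+q(a+y)+q(a-y).$$
For large $n$ this pair belongs to $\Theta_n$. Moreover $p-p_*=o(\varepsilon)$ and $H(x_i)=\varepsilon(u_i(0)+o(1))$.

Put $\bar p=p_*+2\int\bar q$ and
$$\psi_0(x)=w_*(x-a_*)+\bar q(x)+\bar q(2a_*-x)+(1-\bar p)f_0(x),$$
$$\psi_1(x)=\psi_0(x)+\tilde q(x)+\tilde q(2a-x).$$
The function $\psi_0$ is nonrandom. We claim that
$$n\int(\sqrt\psi-\sqrt{\psi_1})^2\le C\{n(a-a_*)^2+n(kh\varepsilon)^2+km^2/N\}\to0 .$$
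Near $t$ and $2a_*-t$ both intensities are bounded below, so it suffices there to bound their $L^2$ distance. Elsewhere use the subadditivity of the squared Hellinger distance and (i). The second term comes from $p-\bar p$. The third arises because shifting $\bar q$ by $j_0hT$ changes it by $O(\varepsilon m/N)$ on a set of measure $O(kNh)$. We may therefore assume that the sample has intensity $n\psi_1$.

Let $X_i$ be the data in the window of length $hT$ centred at $x_i$. Let window $(i,j)$ have the same length and centre $2a_*+jhT-x_i$. Among these mirror windows, only those with $j=j_0$ are perturbed. Denote by $L_{ij}(u)$ the likelihood ratio, against $n\psi_0$, of the perturbation with $u_i=u$ in window $(i,j)$.

On these windows $\psi_0$ tends uniformly to $\sigma_1^2$ or $\sigma_2^2$, and $nh\varepsilon^2=1$. Expanding the Poisson likelihoods shows that the log-likelihood ratios have bounded fourth moments. They converge jointly in law, uniformly in $i$ and $j$, to those of the white noise model of Section 3 with reference signal $v_i$.

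Fix $i$. Given $u_i$ and $X_1,\dots,X_k$, the mirror data have density $m^{-1}\sum_jL_j$ with respect to the law $\mathbf P_0$ with intensity $n\psi_0$. Here
$$L_j=L_{ij}(u_i)\prod_{i'\ne i}\int L_{i'j}(u)\,\Pi_{i'}(du\mid X_{i'}).$$
Under $\mathbf P_0$, the $L_j$ are conditionally independent with mean 1. Truncating them at $m^{1-\delta}$ gives
$$\mathbf E_0\Big|\frac1m\sum_jL_j-1\Big|\le m^{-\delta/2}+\frac2m\sum_j\mathbf P\{L_j>m^{1-\delta}\mid j_0=j\}.$$
Given $j_0=j$, the variable $\log L_j$ is a sum of $k$ independent terms with bounded second moments. The terms with $i'\ne i$ have means $D(\Pi_{i'})+o(1)$. Since $k=O(\log m)$, Chebyshev's inequality shows that the right side tends to zero.

Up to $o(1)$ in total variation, all the other data are thus independent of $(u_i,X_i)$. The Bayesian regret for object $i$ is at least $B(\Pi_i)-o(1)$, which proves (b).

For (a), use the same construction with $j_0=0$ and $u_i$ uniform on $\pm K_0$, so that $\bar q=0$. Under $\psi_1$, only the window at $x_i$ and its mirror image carry information about $u_i$. Their joint limit is equivalent to one observation in white noise of level $\sigma_0$. Apply Lemma 4.1. □

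*Proof of Theorem 3.1.* We have $R_n\ge R_n^\circ$, so the lower bounds follow from Lemma 4.5(a). For the upper bounds, apply Lemma 4.3 with $c=a$, or with $c=\hat a$ if $\beta>1/2$. In the latter case $n^{-1/2}\log n=o(h)$. □

*Proof of Theorem 3.2.* By definition $F$ is concave and nondecreasing, and $F\le r_1$ by Lemma 4.1.

Let $\Pi_*$ be uniform on $\pm K_1$. Then $B(\Pi_*)=r_1$. The number $J(x)$ is the divergence of $\frac12\mathcal N(\sqrt x,1)+\frac12\mathcal N(-\sqrt x,1)$ from $\mathcal N(0,1)$, so the chain rule gives $D(\Pi_*)=b_1$. Hence $F=r_1$ on $[b_1,\infty]$. It remains to show that $F<r_1$ below $b_1$ and that $F(0+)=0$.

Suppose that $B(\Pi_m)\to r_1$. By Lemma 4.1, along a subsequence the law of $(u(0),\langle u,K_1\rangle)$ converges to a law on the two points $\pm(\theta_1,\|K_1\|_2^2)$. The two weights are equal. Otherwise a rule $I\{\langle X,K_1\rangle>c\}$, whose regret is bounded on $\mathcal U$, would have limiting average regret below $r_1$ for some $c$.

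So the law of $(\langle X,K_1\rangle,\langle Y,K_1\rangle)$ converges to its law under $\Pi_*$. Data processing and lower semicontinuity of the divergence give $\liminf D(\Pi_m)\ge b_1$. (If the means $\langle\mathbf Eu,K_1\rangle$ escape to infinity, so do the divergences.)

Thus for each $b'<b_1$ there is $\delta>0$ such that $D(\Pi)\le b'$ implies $B(\Pi)\le r_1-\delta$. By Markov's inequality, $F(b)\le r_1-\delta(1-b/b')$ for $b<b'$.

Now suppose that $D(\Pi_m)\to0$, and put $v=\mathbf Eu$. Let $\varphi$ be the uniform density on $[-\Delta,\Delta]$. By Pinsker's inequality, the law of $\langle Y,\varphi\rangle-\langle v,\varphi\rangle$ tends to that of the noise alone. Taking characteristic functions shows that $\langle u-v,\varphi\rangle\to0$ in probability. Since $\Delta$ is arbitrary and $u,v\in\mathcal U$, also $u(0)-v(0)\to0$ in probability.

Take $\Delta=1$. Decide by the sign of $\langle X,\varphi\rangle$ if its absolute value exceeds $A$, and by the sign of $v(0)$ otherwise. The regret from the first case tends to zero as $A\to\infty$, uniformly on $\mathcal U$. Given $u$, the regret from the second case is at most $\min(C_A,|u(0)-v(0)|)$. Hence $B(\Pi_m)\to0$, and
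$$F(b)\le\sup\{B(\Pi):D(\Pi)\le\sqrt b\}+r_1\sqrt b\to0\quad\text{as }b\to0 .\qquad\square$$

*Proof of Theorem 3.3.* **Lower bound.** The bound $r_0$ is given by Lemma 4.5(a). In Lemma 4.5(b) we have $(\log m)/k\to b$.

If $b=\infty$, take all $\Pi_i=\Pi_*$. If $0<b<\infty$, take $b'<b$ and a convex combination that nearly attains $F(b')$, and distribute its priors over the objects in the corresponding proportions. Then let $b'\uparrow b$.

**Upper bound.** If $b\ge b_1$, use Lemma 4.3. Let $b<b_1$, so that $k\ge C^{-1}\log n$. Take $b'\in(b,b_1)$, and let $\tau>0$ be the slope of a supporting line of $F$ at $b'$. Since $B(\Pi)\le F(D(\Pi))$,
$$\Lambda+\tau b\le F(b'). \tag{4}$$
Fix $\delta\in(0,1)$. Take $A$ large in terms of $\delta,\tau,\eta$, and apply Lemma 4.2.

The classifier updates weights multiplicatively, as in prediction with expert advice [3]. Start with the uniform distribution $\pi$ on $G$ and an empty list $\mathcal L$. For $i=1,\dots,k$, perform the following steps.

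1. Put every $j$ with $\pi(j)>\gamma^2$ on the list, and set its weight to zero.

2. From the second auxiliary sample compute $\zeta_i=X(x_i;\varphi)$, where $\varphi$ is the uniform density on $[-1,1]$. If $|\zeta_i|>A/2$, put $g_i=I\{\zeta_i>0\}$ and $\mathcal E_i\equiv1$.

3. Otherwise obtain $\mathcal A$ and $\hat v$ from the third and fourth auxiliary samples by Lemma 4.4. Using the main sample, put
$$g_i=g_{\hat v}(X(0)),\qquad\mathcal E_i(j)=\delta+I\{j\in\mathcal A\}\,e_{\hat v}(X(0),Y(j)).$$

4. Replace $\pi(j)$ by $\pi(j)\mathcal E_i(j)/Z_i$, where $Z_i=1-\pi(G)+\sum_j\pi(j)\mathcal E_i(j)$.

The mass of $\pi$ never exceeds 1, and the final list has at most $k\gamma^{-2}$ members. If $s$ is never listed, its final weight is $|G|^{-1}\prod_i\mathcal E_i(s)/Z_i$. In that case
$$\sum_i\log\frac{\mathcal E_i(s)}{Z_i}\le\log|G|=k(b+o(1)). \tag{5}$$

Put
$$\Gamma_i=\ell(u_i(0),g_i)-\tau\log\frac{\mathcal E_i(s)}{Z_i}.$$
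We bound its expectation given the earlier steps. These determine $\pi$ and are independent of the data of object $i$.

The vectors $X(0)$ and $Y(j)$ are independent, and $e_{\hat v}$ is bounded. Given the auxiliary samples, Lemma 4.2(b) therefore yields
$$\mathbf Ee_{\hat v}(X(0),Y(j))\le1+\delta+C\,\mathsf d(W(j),\hat v)+o(1).$$
By Lemma 4.4 and Jensen's inequality,
$$\mathbf E\log Z_i\le\log\mathbf EZ_i\le2\delta+o(1).$$

It remains to bound the mean of $\ell(y,g_i)-\tau\log\mathcal E_i(s)$, where $y=u_i(0)$. The mean of $\zeta_i$ is within 2 of $y$, and its variance is bounded independently of $A$. We use Chebyshev's inequality in the first two cases below.

- The event $|\zeta_i|>A/2$ contributes at most $C|y|/(|y|+A/2-2)^2\le\delta$.
- If $|y|>A$, its complement contributes at most $C(|y|+\tau\log(1/\delta))/(|y|/2-2)^2\le\delta$.
- If $|y|\le A$, its complement contributes at most $\Lambda+\delta+o(1)$. This follows from Lemma 4.2(a), since $V(0)=W(s)=\bar u_i$, $\Lambda\ge0$ and $\mathbf P\{s\notin\mathcal A\}\to0$.

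Thus the conditional mean of $\Gamma_i$ is at most $\Lambda+2(1+\tau)\delta+o(1)$. Its conditional second moment is bounded, again by Chebyshev's inequality for $\zeta_i$. Hence the average of the $\Gamma_i$ differs from the average of their conditional means by $O(k^{-1/2})$ in $L^2$.

By (4) and (5), on the event $s\notin\mathcal L$ we obtain
$$\frac1k\sum_i\ell(u_i(0),g_i)\le F(b')+2(1+\tau)\delta+\epsilon_n,\qquad\mathbf E|\epsilon_n|\to0 .$$
By Lemma 4.3 and the independence of the objects, we also have
$$\frac1k\sum_i\ell(u_i(0),\tilde g_{c_s}(x_i))\le r_0+\epsilon_n',\qquad\mathbf E|\epsilon_n'|\to0 .$$

Consider the collection of decision vectors that consists of $(g_i)_i$ and of $(\tilde g_{c_j}(x_i))_i$ for $j\in\mathcal L$. If $s\notin\mathcal L$, the first bound applies to one of its members. If $s\in\mathcal L$, the second does. So the smallest average loss in the collection has expectation at most
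$$\max\{r_0,F(b')\}+2(1+\tau)\delta+o(1).$$

We select a member using the fifth auxiliary sample. Let $\zeta_i'=X(x_i;\varphi)$, where $\varphi$ is the uniform density on $[-\delta^{1/\beta},\delta^{1/\beta}]$. These variables are independent and estimate $u_i(0)$ with bias at most $\delta+o(1)$. Choose the vector $g'$ in the collection that maximizes $\sum_ig_i'\zeta_i'$.

The total loss of $g'$ is a constant minus $\sum_ig_i'u_i(0)$. By Bernstein's inequality for Poisson integrals and the union bound, the selection adds at most
$$2\delta+o(1)+C\sqrt{\frac{\log(2+k\gamma^{-2})}k}=2\delta+o(1)$$
to the expected average loss. Letting $\delta\to0$, $b'\downarrow b$ and $\eta\to0$ completes the proof. □
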